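\documentclass[reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dO}{\partial\Omega}

\begin{document}

\title[Existence and nonexistence of optimal controls]{Existence and nonexistence of optimal controls for a nonlocal thermistor problem with ABC fractional time derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}


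\begin{abstract}
We consider the control, through the heat transfer coefficient, of a nonlocal thermistor equation in dimension $N$ with an Atangana--Baleanu--Caputo time derivative of order $\alpha$. An optimal control has been asserted to exist whenever the conductivity is Lipschitz and lies between two positive constants. We first prove existence, for $\alpha$ close enough to $1$ and without smallness conditions, when the conductivity also has a Lipschitz derivative and the initial temperature is in $L^{\max(2,N)}$. We then disprove the general assertion: for every order, horizon and smooth bounded domain, there are smooth data and control bounds for which no optimal control exists. Finally, we show that bounds involving a modulus of continuity for the derivative of the conductivity yield a uniform existence threshold in $\alpha$ if and only if the modulus is Lipschitz.
\end{abstract}

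\maketitle

% ---------------------------------------------

\section{Introduction}
\label{sec:1}

Fractional derivatives are a common way of building memory into a model of diffusion. Besides the Riemann--Liouville and Caputo operators, whose kernels are singular, operators with bounded kernels have received much attention. The ABC (Atangana--Baleanu--Caputo) derivative, whose kernel is a Mittag--Leffler function, is one of them \cite{AB}. A bounded kernel changes the nature of an evolution equation, because the derivative becomes an operator of order zero in time. The consequences for initial conditions are known \cite{DGGS}. Here we examine the consequences for the existence of optimal controls.

Our model is the nonlocal thermistor problem
\begin{equation}
\label{eq1}
\begin{aligned}
{}^{ab}_{0}D_{t}^{\alpha}u-\Delta u
&=g(u):=\frac{\lambda f(u)}{\left(\int_{\Omega} f(u)\,dx\right)^{2}}
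&&\mbox{in } Q_{T}=\Omega\times(0,T),\\
\frac{\partial u}{\partial\nu}+\beta u&=0
&&\mbox{on } S_{T}=\dO\times(0,T),
\end{aligned}
\end{equation}
with initial datum $u_0$, where $\Omega\subset\R^N$, $0<\alpha<1$ and $\lambda>0$. The unknown $u$ is the temperature of a conductor and $f$ is its electrical conductivity; see \cite{Lacey} for the classical model. The control is the heat transfer coefficient $\beta$, subject to $m\le\beta\le M$, and the cost is
\[
J(\beta)=\int_{Q_T}u\,dx\,dt+\int_{S_T}\beta^2\,ds\,dt .
\]

For $\alpha=1$ this problem was studied in \cite{ST12}, where existence follows from the Aubin--Lions lemma. Further results are available for the control of Robin coefficients in semilinear parabolic equations \cite{CM}, for semilinear equations with the Caputo derivative \cite{AGW}, and for the linear ABC equation with an additive control \cite{DMA}. The work closest to ours is that of Sidi Ammi and Torres \cite{ST19}, who introduced the control problem for \eqref{eq1}. Their main theorem (Theorem~8 of the arXiv version) states that an optimal control exists for every $\alpha$, provided that $u_0\in L^2(\Omega)$ and that $f$ is Lipschitz and lies between two positive constants. The proof uses weak compactness of the time derivatives of a minimizing sequence of states. No estimate of these derivatives is available: a jump of $\beta$ in time produces, in general, a jump of $u$. Compactness of Aubin's type is also invoked for related models in \cite{STT,ZSE}. We know of no later proof or disproof of the theorem.

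We show that the theorem fails as stated, and we prove a replacement whose regularity assumption on $f$ is sharp in the sense of (iii) below.
\begin{itemize}
\item[(i)] Suppose in addition that $f'$ is Lipschitz. Then an optimal control exists under an explicit condition on the data (Theorem~\ref{thm:ex}). If $u_0\in L^{\max(2,N)}(\Omega)$, the condition holds for all $\alpha$ above a threshold $\alpha_0<1$ depending on the data, however large $T$, $\lambda$ and $u_0$ are (Corollary~\ref{cor:ex}). Under the same condition, minimizing sequences are strongly precompact, and optimal controls are H\"older continuous in time (Theorem~\ref{thm:pmp}).
\item[(ii)] For every $\alpha$, every $T$ and every smooth bounded $\Omega$, there are smooth positive data and narrow control bounds for which each control has a unique state but no control is optimal (Theorem~\ref{thm:non}). In these examples $\lambda$, $u_0$ and $M$ are arbitrarily small, and $f$ is arbitrarily close to $1$ in $C^{1,\theta}$ for any given $\theta<1$. Nonexistence persists under small perturbations of $f$ and $u_0$.
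\item[(iii)] Measure $f'$ with a modulus of continuity $\omega$. On a smooth domain, a threshold $\alpha_0$ that is uniform on bounded sets of data exists if and only if $\omega(r)=O(r)$ (Corollary~\ref{cor:sharp}).
\end{itemize}

Deriving existence from optimality conditions when convexity is missing is an established idea \cite{RS,Lou}; see also the Palais--Smale type condition of \cite{CDZ}. Our proof of (i) is of this kind, and rests on the compactness of the memory terms of the state and of the adjoint state. The mechanism behind (ii) is that a repulsive Riesz interaction may favour intermediate densities over characteristic functions, as it does in shape optimization \cite{BCT}. Here the interaction takes place in time and comes from the derivative of the Mittag--Leffler kernel.

The paper proceeds as follows. Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} treats the state and adjoint equations. Existence of an optimal control is proved in Section~\ref{sec:4}, and optimality conditions in Section~\ref{sec:5}. Section~\ref{sec:6} contains the counterexample and the sharpness result, and Section~\ref{sec:7} lists what remains open.

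% ---------------------------------------------

\section{Preliminary results}
\label{sec:2}

Let $\Omega$ be a bounded connected Lipschitz domain and let $0\le m<M<\infty$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$, $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and $\|\cdot\|_\partial$ for that of $L^2(\dO)$. The letter $C$ denotes constants that may vary from line to line. Put
\[
\cB=\{b\in L^\infty(\dO): m\le b\le M\},\qquad
\cU=\{\beta\in L^\infty(S_T): m\le\beta\le M\}.
\]
An optimal control is a solution of
\begin{equation}
\label{P}
\overline\beta\in\cU,\qquad J(\overline\beta)=\inf_{\beta\in\cU}J(\beta).
\end{equation}

Let $E_{\alpha,\mu}(z)=\sum_{j\ge0}z^j/\Gamma(j\alpha+\mu)$ and
\[
k(t)=\frac{B(\alpha)}{1-\alpha}E_{\alpha,\mu}(-\gamma t^\alpha),\qquad
\gamma=\frac{\alpha}{1-\alpha},\qquad B(\alpha)=1-\alpha+\frac{\alpha}{\Gamma(\alpha)}.
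\]
The usual ABC kernel has $\mu=1$, while the definition in \cite{ST19} has $\mu=\alpha$. All our results hold for both choices. In both cases $x\mapsto E_{\alpha,\mu}(-x)$ is completely monotone on $[0,\infty)$ \cite{Sch}. Hence $k\ge0$ and $h:=-k'\ge0$. We set
\[
\kappa=k(0),\qquad H(t)=\int_0^th(s)\,ds=\kappa-k(t).
\]
By the power series, there is $h_0>0$ such that, on bounded intervals,
\begin{equation}
\label{eq:h}
h(t)=h_0t^{\alpha-1}+\widetilde h(t),\qquad
|\widetilde h(t)|+t|\widetilde h'(t)|\le Ct^{2\alpha-1}.
\end{equation}
The forward and backward convolutions are
\[
(h*u)(t)=\int_0^th(t-s)u(s)\,ds,\qquad (h\star p)(t)=\int_t^Th(s-t)p(s)\,ds .
\]
We write $h^{*j}*u$ for the result of applying $h*$ to $u$ exactly $j\ge0$ times.

\begin{lemma}
\label{lem:vol}
Let $c>0$. Then $\sum_jc^j(h^{*j}*1)(T)<\infty$. If $x\in L^1(0,T)$ and $0\le x\le a+c\,h*x$, then $\|x\|_{L^r(0,T)}\le C\|a\|_{L^r(0,T)}$ for $1\le r\le\infty$. For a Banach space $E$, the operator $h*$ is bounded from $L^\infty(0,T;E)$ to $C^\alpha([0,T];E)$. The last two statements also hold for $h\star$.
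\end{lemma}

\begin{proof}
For every $s>0$,
\begin{equation}
\label{eq:lap}
(h^{*j}*1)(T)\le e^{sT}\Big(\int_0^Te^{-st}h(t)\,dt\Big)^j ,
\end{equation}
and the integral tends to $0$ as $s\to\infty$. This proves the first statement, for any nonnegative integrable kernel. The second follows by iteration and Young's inequality. The third follows from $h+t|h'|\le Ct^{\alpha-1}$. Reversing time gives the statements for $h\star$.
\end{proof}

If $u\in H^1(0,T)$ and $u(0)=u_0$, the ABC derivative $k*u'$ equals $\kappa u-h*u-ku_0$. The latter expression requires no time regularity.

\begin{definition}
A weak solution of \eqref{eq1} is a function $u\in L^2(0,T;H^1(\Omega))$ such that, for a.e.\ $t$ and all $v\in H^1(\Omega)$,
\begin{equation}
\label{weak}
(\kappa u-h*u-ku_0,v)+(\nabla u,\nabla v)+\int_{\dO}\beta uv\,ds=(g(u),v).
\end{equation}
\end{definition}

\begin{remark}
The initial datum enters \eqref{weak} through $ku_0$, and in general $u(0^+)\ne u_0$. The same is true of the eigenfunction expansions in \cite{DMA,ST19}. Requiring a regular solution with $u(0^+)=u_0$ would force $-\Delta u_0=g(u_0)$; see \cite{DGGS}.
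\end{remark}

We use the following assumptions:
\begin{itemize}
\item[(H1)] $0<c_1:=\inf f\le\sup f=:c_2<\infty$;
\item[(H2)] $f\in C^1(\R)$, $c_3:=\sup|f'|<\infty$, and $f'$ has a finite Lipschitz constant $c_4$;
\item[(H3)] $u_0\in L^2(\Omega)$;
\item[(H4)] $\kappa_1:=\kappa-L_1>0$.
\end{itemize}
Here and below, with $\lambda_1=\lambda/(c_1|\Omega|)^2$,
\[
L_0=\lambda_1c_2,\qquad L_1=3\lambda_1c_2c_3/c_1,\qquad L_2=\lambda_1(3c_4+10c_3^2/c_1).
\]
Since $\kappa\to\infty$ as $\alpha\to1$, (H4) holds for $\alpha$ near $1$.

We have $0<g\le L_0$. The adjoint of the G\^ateaux derivative of $g$ in $L^2(\Omega)$ is
\begin{equation}
\label{eq:gstar}
g'(u)^*p=\lambda f'(u)\Big[\frac{p}{I^2}-\frac{2}{I^3}\int_\Omega f(u)p\,dx\Big],
\qquad I=\int_\Omega f(u)\,dx .
\end{equation}
Its norm on $L^2(\Omega)$ and on $L^\infty(\Omega)$ is at most $L_1$. In particular, $g$ is $L_1$-Lipschitz on $L^2(\Omega)$. The bracket in \eqref{eq:gstar} is bounded by $3(c_1|\Omega|)^{-2}\|p\|_\infty$. Differentiating it along the segment from $f(u)$ to $f(v)$ shows that it varies by at most $10(c_1|\Omega|)^{-3}\|p\|_\infty\|f(u)-f(v)\|_1$. Therefore
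\begin{equation}
\label{eq:L2}
\|g'(u)^*p-g'(v)^*p\|\le L_2\|p\|_\infty\|u-v\| .
\end{equation}

For $0\le b\in L^\infty(\dO)$ put
\[
\cA_b(u,v)=\kappa(u,v)+(\nabla u,\nabla v)+\int_{\dO}buv\,ds ,
\]
and define the resolvent $R_b:L^2(\Omega)\to H^1(\Omega)$ by $\cA_b(R_bw,v)=(w,v)$ for all $v\in H^1(\Omega)$. We recall some standard facts; see \cite{Ouh}. The operator $R_b$ is self-adjoint on $L^2(\Omega)$, preserves positivity, and satisfies
\begin{gather}
|R_bw|\le R_0|w|,\qquad \kappa\|R_bw\|_r\le\|w\|_r\quad(2\le r\le\infty),\label{eq:R1}\\
\kappa\|R_bw\|_\infty\le C(\Omega,r)\big(1+\kappa^{N/(2r)}\big)\|w\|_r\quad(r\ge2,\ r>N/2).\label{eq:R2}
\end{gather}
Estimate \eqref{eq:R2} is the Laplace transform of the $L^r$--$L^\infty$ bound $C(1+t^{-N/(2r)})$ for the Neumann heat semigroup. Finally, let
\[
\|v\|_*^2=\|\nabla v\|^2+\kappa_1\|v\|^2,\qquad
\Theta=\sup_{v\ne0}\|v\|_\partial^2/\|v\|_*^2 .
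\]
The trace inequality $\|v\|_\partial^2\le C\|v\|\,\|v\|_{H^1}$ gives
\begin{equation}
\label{eq:Theta}
\Theta\le C(\Omega)\big(\kappa_1^{-1/2}+\kappa_1^{-1}\big).
\end{equation}

% ---------------------------------------------

\section{Existence and uniqueness for the state and adjoint equations}
\label{sec:3}

Once the memory is frozen, \eqref{weak} is an elliptic problem. We begin with this problem and its adjoint.

\begin{lemma}
\label{lem:frozen}
Assume (H1), (H2) and (H4). For $b\in\cB$, $z\in L^2(\Omega)$ and $q\in L^\infty(\Omega)$, the equations
\begin{equation}
\label{eq:UP}
U=R_b(g(U)+z),\qquad P=R_b(g'(U)^*P+q)
\end{equation}
have unique solutions $U(b,z)$ and $P(b,z,q)$ in $H^1(\Omega)$, and $\|P\|_\infty\le\|q\|_\infty/\kappa_1$. If $U_i,P_i$ correspond to $(b_i,z_i,q_i)$, $i=1,2$, and $l=b_2-b_1$, then
\begin{align}
\|U_2-U_1\|_*&\le\Theta^{1/2}\|lU_1\|_\partial+\kappa_1^{-1/2}\|z_2-z_1\|,\label{eq:dU}\\
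\|P_2-P_1\|_*&\le\Theta^{1/2}\|lP_1\|_\partial
+\kappa_1^{-1/2}\big(\|q_2-q_1\|+L_2\|P_1\|_\infty\|U_2-U_1\|\big),\label{eq:dP}
\end{align}
and
\begin{equation}
\label{eq:taylor}
\Big|(q_1,U_2-U_1)-(P_1,z_2-z_1)+\int_{\dO}lU_2P_1\,ds\Big|
\le\frac{L_2}2\|P_1\|_\infty\|U_2-U_1\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both maps in \eqref{eq:UP} are contractions of $L^2(\Omega)$ with constant $L_1/\kappa$. The second is also a contraction of $L^\infty(\Omega)$ with this constant, which gives the bound for $P$. We have
\[
\cA_{b_2}(U_2-U_1,v)=(g(U_2)-g(U_1)+z_2-z_1,v)-\int_{\dO}lU_1v\,ds .
\]
Taking $v=U_2-U_1$ gives \eqref{eq:dU}. The same argument and \eqref{eq:L2} give \eqref{eq:dP}. The displayed identity remains true if $\cA_{b_2}$ and $lU_1$ are replaced by $\cA_{b_1}$ and $lU_2$. Take $v=P_1$ in that version and use the equation of $P_1$. The expression on the left of \eqref{eq:taylor} becomes
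\[
\big|(P_1,g(U_2)-g(U_1)-g'(U_1)(U_2-U_1))\big|,
\]
and \eqref{eq:L2} yields the bound.
\end{proof}

Let $y(t)=\sum_{j\ge0}\kappa_1^{-j-1}(h^{*j}*1)(t)$. This is a nondecreasing solution of $\kappa_1y=1+h*y$. We define
\begin{equation}
\label{eq:XY}
Y=y(T),\qquad X=\kappa\big\|R_0|u_0|\big\|_\infty+L_0Y .
\end{equation}
Thus $X\le\|u_0\|_\infty+L_0Y$, and by \eqref{eq:R2} $X$ is finite if $u_0\in L^r(\Omega)$ with $r\ge2$, $r>N/2$. For $\mu=1$ and $L_1>0$, the Laplace transform gives
\[
Y=\frac1{L_1}\Big(\frac{\kappa}{\kappa_1}E_{\alpha,1}\Big(\frac{\gamma L_1T^\alpha}{\kappa_1}\Big)-1\Big).
\]

\begin{theorem}
\label{thm:state}
Assume (H1)--(H4) and let $\beta\in\cU$. Then \eqref{eq1} has a unique weak solution $u$, and the adjoint problem
\begin{equation}
\label{eq:adj}
\kappa p-h\star p-\Delta p=g'(u)^*p+1\ \mbox{ in }Q_T,\qquad
\frac{\partial p}{\partial\nu}+\beta p=0\ \mbox{ on }S_T
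\end{equation}
has a unique weak solution $p\in L^2(0,T;H^1(\Omega))$. Both are bounded in $L^\infty(0,T;H^1(\Omega))$ independently of $\beta$, and $|u|\le X$, $|p|\le Y$.
\end{theorem}

\begin{proof}
The two problems can be written as
\begin{equation}
\label{eq:fix}
u=R_{\beta(t)}(g(u)+ku_0+h*u),\qquad p=R_{\beta(t)}(g'(u)^*p+1+h\star p).
\end{equation}
The right-hand sides are measurable in $t$, since $(b,w)\mapsto R_bw$ is continuous when $\cB$ has the $L^2(\dO)$ topology. Give $L^2(Q_T)$ the norm $\|e^{-st}u\|_{L^2(Q_T)}$ for the first equation, and $\|e^{st}p\|_{L^2(Q_T)}$ for the second. Both maps then have Lipschitz constant at most $(L_1+\int_0^Te^{-st}h\,dt)/\kappa$, which is less than $1$ for large $s$. This proves existence and uniqueness.

Since $\kappa y=L_1y+1+h*y$, the closed set $\{p:|p(x,t)|\le y(T-t)\}$ is invariant under the second map. Hence $|p|\le Y$. Next, \eqref{eq:R1} gives $|u|\le R_0(L_0+k|u_0|+h*|u|)$. We iterate this inequality. The remainder tends to $0$ in $L^2(Q_T)$ by Lemma~\ref{lem:vol}, so
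\[
|u|\le\sum_{j\ge0}(h^{*j}*k)\,R_0^{j+1}|u_0|+L_0\sum_{j\ge0}\kappa^{-j-1}h^{*j}*1 .
\]
Here $R_0^{j+1}|u_0|\le\kappa^{-j}\|R_0|u_0|\|_\infty$. Because $k=\kappa-h*1$, the series $\sum_j\kappa^{-j}h^{*j}*k$ telescopes to $\kappa$. It follows that $|u|\le X$.

Finally, $\kappa\|u\|\le C+h*\|u\|$, so $\|u(t)\|$ is bounded by Lemma~\ref{lem:vol}. The $H^1$ bounds now follow from \eqref{eq:fix}.
\end{proof}

With each control we associate the memory terms
\begin{equation}
\label{eq:zq}
z=ku_0+h*u=\kappa u_0+h*(u-u_0),\qquad q=1+h\star p .
\end{equation}
They belong to $C^\alpha([0,T];L^2(\Omega))$, and $q$ is bounded. For a.e.\ $t$,
\[
u(t)=U(\beta(t),z(t)),\qquad p(t)=P(\beta(t),z(t),q(t)).
\]
We define the Hamiltonian
\[
\cH(b,z,q)=\|b\|_\partial^2+(q,U(b,z)).
\]
Let tildes refer to a second control $\widetilde\beta$. By Fubini's theorem, $\int_0^T(h\star p,\widetilde u-u)\,dt=\int_0^T(p,\widetilde z-z)\,dt$. Therefore
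\begin{equation}
\label{eq:incr}
J(\widetilde\beta)-J(\beta)
=\int_0^T\big[\cH(\widetilde\beta,\widetilde z,q)-\cH(\beta,z,q)-(p,\widetilde z-z)\big]\,dt .
\end{equation}

% ---------------------------------------------

\section{Existence of an optimal control}
\label{sec:4}

Let $\Pi(r)=\min(\max(r,m),M)$ be the projection onto $[m,M]$.

\begin{theorem}
\label{thm:ex}
Assume (H1)--(H4) and
\begin{equation}
\label{crit}
\rho:=\Theta XY\Big(1+\frac{L_2X}{2\kappa_1}\Big)<1 .
\end{equation}
Then \eqref{P} has a solution. Moreover, every minimizing sequence has a subsequence that converges strongly in $L^2(S_T)$ to an optimal control, and the corresponding states converge strongly in $L^2(0,T;H^1(\Omega))$.
\end{theorem}

\begin{proof}
\emph{Step 1: almost optimal controls are almost stationary.}
By \eqref{eq:dU},
\[
\|\widetilde u-u\|_*\le C\|\widetilde\beta-\beta\|_\partial+C\,h*\|\widetilde u-u\|_* .
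\]
Lemma~\ref{lem:vol} then gives
\begin{equation}
\label{eq:lip}
\|\widetilde u-u\|_{L^2(0,T;H^1(\Omega))}\le C\|\widetilde\beta-\beta\|_{L^2(S_T)} .
\end{equation}
Inserting \eqref{eq:taylor} in \eqref{eq:incr} and using \eqref{eq:lip}, we find $C_0\ge1$, independent of the two controls, such that
\[
J(\widetilde\beta)-J(\beta)\le\int_{S_T}(2\beta-up)(\widetilde\beta-\beta)\,ds\,dt
+C_0\|\widetilde\beta-\beta\|^2_{L^2(S_T)} .
\]
We now take the usual projected gradient step. Let $\widehat\beta=\Pi(up/2)$. Then $(2\widehat\beta-up)(\widehat\beta-\beta)\le0$, that is, $(2\beta-up)(\widehat\beta-\beta)\le-2(\widehat\beta-\beta)^2$. The choice $\widetilde\beta=\beta+(\widehat\beta-\beta)/C_0\in\cU$ gives
\begin{equation}
\label{eq:res}
\|\beta-\Pi(up/2)\|_{L^2(S_T)}^2\le C_0\big(J(\beta)-\inf_{\cU}J\big).
\end{equation}
The infimum is finite because $|u|\le X$.

\emph{Step 2: a contraction estimate at frozen memory.}
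In Lemma~\ref{lem:frozen}, suppose that $|U_i|\le X$ and $|P_i|\le Y$. The traces obey the same bounds, so
\[
\|U_2P_2-U_1P_1\|_\partial\le\Theta^{1/2}\big(Y\|U_2-U_1\|_*+X\|P_2-P_1\|_*\big).
\]
By \eqref{eq:dU}, \eqref{eq:dP} and $\|v\|\le\kappa_1^{-1/2}\|v\|_*$, we obtain
\begin{equation}
\label{eq:contr}
\tfrac12\|U_2P_2-U_1P_1\|_\partial\le\rho\|b_2-b_1\|_\partial+C\big(\|z_2-z_1\|+\|q_2-q_1\|\big).
\end{equation}

\emph{Step 3: compactness.}
Let $(\beta_n)$ be a minimizing sequence. By Theorem~\ref{thm:state} and Lemma~\ref{lem:vol}, $h*u_n$ and $h\star p_n$ are bounded in $C^\alpha([0,T];H^1(\Omega))$. By the theorems of Rellich and Ascoli, $z_n$ and $q_n$ converge in $C([0,T];L^2(\Omega))$ along a subsequence. Since $\Pi$ is $1$-Lipschitz, \eqref{eq:res} and \eqref{eq:contr} give, along this subsequence,
\[
\|\beta_n-\beta_j\|_{L^2(S_T)}\le\rho\|\beta_n-\beta_j\|_{L^2(S_T)}+o(1)\qquad(n,j\to\infty).
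\]
As $\rho<1$, the subsequence converges in $L^2(S_T)$ to some $\overline\beta\in\cU$. By \eqref{eq:lip} the states converge too, and $J(\overline\beta)=\inf_\cU J$.
\end{proof}

The factor $\Theta$ in \eqref{crit} tends to $0$ as $\alpha\to1$. This removes any need for small data.

\begin{corollary}
\label{cor:ex}
Assume (H1) and (H2), and let $u_0\in L^{\max(2,N)}(\Omega)$. For all $T,\lambda>0$ there is $\alpha_0<1$, independent of $m$ and $M$, such that (H4) and \eqref{crit} hold for $\alpha_0<\alpha<1$. In particular, \eqref{P} has a solution for these orders. If $u_0$ is bounded, $\alpha_0$ can be chosen to depend only on $\Omega$ and on upper bounds for $T$, $L_0$, $L_1$, $L_2$ and $\|u_0\|_\infty$.
\end{corollary}

\begin{proof}
Let $L\ge L_1$ and $s=2(L+1)$. The change of variables $t=\gamma^{-1/\alpha}r$ gives
\[
\int_0^\infty e^{-st}k(t)\,dt=\frac{B(\alpha)}{\alpha}\gamma^{-1/\gamma}
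\int_0^\infty E_{\alpha,\mu}(-r^\alpha)\exp(-s\gamma^{-1/\alpha}r)\,dr .
\]
As $\alpha\to1$, the factor in front tends to $1$ and the nonnegative integrand tends to $e^{-r}$. By Fatou's lemma, the left-hand side is at least $1/2$ for $\alpha$ near $1$. For such $\alpha$,
\[
\kappa_1-\int_0^\infty e^{-st}h\,dt=s\int_0^\infty e^{-st}k\,dt-L_1\ge1 .
\]
Thus (H4) holds, and \eqref{eq:lap} gives $Y\le e^{sT}$. By \eqref{eq:Theta},
\[
\rho\le C\big(\kappa^{-1/2}X+\kappa^{-3/2}X^2\big)
\]
with $C$ independent of $\alpha$ near $1$. If $u_0$ is bounded, then $X\le\|u_0\|_\infty+L_0e^{sT}$, and $\rho\to0$ with the stated uniformity.

In general, write $u_0=u_0'+u_0''$ with $u_0'$ bounded and $u_0''$ as small as we wish in $L^{\max(2,N)}(\Omega)$. By \eqref{eq:R1} and \eqref{eq:R2}, for $\kappa\ge1$,
\[
X\le\|u_0'\|_\infty+C\kappa^{1/2}\|u_0''\|_{\max(2,N)}+L_0e^{sT}.
\]
Hence $X=o(\kappa^{1/2})$, and again $\rho\to0$.
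\end{proof}

% ---------------------------------------------

\section{Optimality conditions}
\label{sec:5}

We use needle variations, which were applied to weakly singular Volterra equations in \cite{LY}. A projection formula of the type \eqref{eq:proj} appears, for $\alpha=1$, in \cite{ST12}.

\begin{theorem}
\label{thm:pmp}
Assume (H1)--(H4) and let $\beta$ be an optimal control. Then
\begin{equation}
\label{eq:pmp}
\cH(\beta(t),z(t),q(t))=\min_{b\in\cB}\cH(b,z(t),q(t))\quad\mbox{for a.e. }t .
\end{equation}
The triple $(\beta,u,p)$ solves the optimality system formed by \eqref{weak}, \eqref{eq:adj} and
\begin{equation}
\label{eq:proj}
\beta=\Pi(up/2)\quad\mbox{a.e. on }S_T .
\end{equation}
If \eqref{crit} also holds, then $\beta\in C^\alpha([0,T];L^2(\dO))$ and $u,p\in C^\alpha([0,T];H^1(\Omega))$.
\end{theorem}

\begin{proof}
Fix $b\in\cB$ and an interval $I\subset(0,T)$ of length $r$. Let $\widetilde\beta=b$ on $I$ and $\widetilde\beta=\beta$ elsewhere. By \eqref{eq:dU},
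\[
\|\widetilde z-z\|\le C\,h*1_I+C\,h*\|\widetilde z-z\| .
\]
By Lemma~\ref{lem:vol}, $\|\widetilde z-z\|$ is $O(r)$ in $L^1(0,T)$ and $O(r^\alpha)$ in $L^\infty(0,T)$. Outside $I$, the integrand in \eqref{eq:incr} is $O(\|\widetilde z-z\|^2)$, by \eqref{eq:taylor} and \eqref{eq:dU}. On $I$, replacing $\widetilde z$ by $z$ changes it by $O(r^\alpha)$. Hence
\[
0\le\int_I\big[\cH(b,z,q)-\cH(\beta,z,q)\big]\,dt+O(r^{1+\alpha}),
\]
and the integrand is nonnegative at its Lebesgue points. Let $b$ run through a countable subset of $\cB$ that is dense for $\|\cdot\|_\partial$. Since $\cH$ is continuous in $b$ by \eqref{eq:dU}, we obtain \eqref{eq:pmp}.

By \eqref{eq:taylor} and \eqref{eq:dU}, the derivative of $\cH(\cdot,z(t),q(t))$ at $\beta(t)$ in the direction $b-\beta(t)$ is $\int_{\dO}(2\beta-up)(b-\beta)\,ds$. It is nonnegative for all $b\in\cB$, which is \eqref{eq:proj}.

Finally, \eqref{eq:proj} and \eqref{eq:contr} give, for $t,t'$ outside a null set,
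\[
(1-\rho)\|\beta(t)-\beta(t')\|_\partial\le C|t-t'|^\alpha .
\]
If $\rho<1$, the regularity of $u$ and $p$ follows from \eqref{eq:dU} and \eqref{eq:dP}.
\end{proof}

% ---------------------------------------------

\section{Nonexistence of an optimal control}
\label{sec:6}

We first show that, under a sign condition, an optimal control cannot switch between the constants $m$ and $M$. We then construct data for which the sign condition holds although \eqref{eq:pmp} forces a switch.

\subsection{A condition that excludes switching}

Let $K(t)=|t|^{\alpha-1}$ and $K_\pm=K1_{\{\pm t>0\}}$. Convolutions with these kernels are taken over $\R$. The next lemma is classical; its first part is a form of the maximum principle for Riesz potentials \cite{Lan}.

\begin{lemma}
\label{lem:riesz}
Let $\phi\in L^\infty(\R)$ have compact support, and let $V=K*\phi$.
\begin{itemize}
\item[(a)] If $c>0$ and $V\le c$ a.e.\ on $\{\phi>0\}$, then $V\le c$ on $\R$.
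\item[(b)] If $V$ is locally H\"older continuous with an exponent greater than $\alpha$ on an open interval, then $\phi$ has a continuous representative on that interval.
\end{itemize}
\end{lemma}

\begin{proof}
The function $V$ is $\alpha$-H\"older continuous and vanishes at infinity. The Fourier transform of $K$ is a positive multiple of $|\cdot|^{-\alpha}$. Hence $V\in\dot H^{\alpha/2}(\R)$ and, with $c_\alpha>0$,
\[
\iint\frac{(V(t)-V(s))(W(t)-W(s))}{|t-s|^{1+\alpha}}\,ds\,dt=c_\alpha\int\phi W\,dt
\]
for all $W\in H^{\alpha/2}(\R)$. For (a), take $W=(V-c)^+$, which has compact support. The right-hand side is nonpositive, and the numerator on the left is at least $(W(t)-W(s))^2$. So $W=0$. For (b), test functions supported in the interval give
\[
c_\alpha\phi(t)=2\int\frac{V(t)-V(s)}{|t-s|^{1+\alpha}}\,ds
\]
a.e.\ there. This integral converges absolutely and is continuous in $t$.
\end{proof}

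Given a control with memory terms $z$ and $q$, we set
\begin{equation}
\label{eq:sig}
\begin{aligned}
\psi(t)&=U(m,z(t))-U(M,z(t)),\\
\pi(t)&=P(m,z(t),q(t))-P(M,z(t),q(t)),\\
\sigma(t)&=\cH(m,z(t),q(t))-\cH(M,z(t),q(t)).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:frozen}, each of the terms $U$ and $P$ here belongs to $C^\alpha([0,T];L^2(\Omega))$. In particular, $\sigma$ is continuous. The sign condition below plays the role of the generalized Legendre condition for singular arcs \cite{Goh}.

\begin{proposition}
\label{prop:noswitch}
Assume (H1)--(H4), let $\beta$ be an optimal control, and let $0<t_0\le T$. Suppose that $\beta(t)$ is one of the constant functions $m$ and $M$ for a.e.\ $t\in(0,t_0)$, and that $(\pi(t),\psi(t))>0$ on $[0,t_0]$. Then $\beta$ is a.e.\ constant on $(0,t_0)$.
\end{proposition}

\begin{proof}
Let $\theta:\R\to\{0,1\}$ be the indicator of $\{t\in(0,t_0):\beta(t)=m\}$. For $0<\tau<t_0$ write $d_\tau w=w(\cdot+\tau)-w$, and put
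\[
\phi=1_{(0,t_0-\tau)}\,d_\tau\theta,\qquad e=1_{(-\tau,0)}+1_{(t_0-\tau,t_0)} .
\]
Then $|d_\tau\theta-\phi|\le e$ and $|d_\tau1_{(0,t_0)}|=e$ a.e. By \eqref{eq:pmp}, a.e.\ in $(0,t_0)$ we have $\sigma\le0$ where $\theta=1$, and $\sigma\ge0$ where $\theta=0$. Therefore
\begin{equation}
\label{eq:sign}
\phi\,d_\tau\sigma\le0\quad\mbox{a.e. in }(0,t_0-\tau).
\end{equation}

Fix $\alpha'$ with $\alpha<\alpha'<\min(2\alpha,1)$. Below, $0<t<t_0-\tau$, and all constants are independent of $t$ and $\tau$. By \eqref{eq:taylor}, and because $\cH$ is affine in $q$,
\begin{equation}
\label{eq:dsig}
d_\tau\sigma(t)=(\pi(t),d_\tau z(t))+(\psi(t),d_\tau q(t))+O(\tau^{2\alpha}).
\end{equation}
Extend $\widetilde h$ by zero to negative times. By \eqref{eq:h},
\begin{equation}
\label{eq:err}
\int_{-\tau}^T\Big(|d_\tau\widetilde h(r)|+(|r|+\tau)^\alpha|d_\tau K_+(r)|\Big)dr
\le C\tau^{2\alpha}+C\tau\int_\tau^Tr^{2\alpha-2}dr\le C\tau^{\alpha'}.
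\end{equation}
For a.e.\ $s\in(0,t_0)$,
\[
u(s)=U(M,z(s))+\theta(s)\psi(s),\qquad p(s)=P(M,z(s),q(s))+\theta(s)\pi(s).
\]
Insert these expressions in \eqref{eq:zq} and apply $d_\tau$. By \eqref{eq:err}, we may replace $h$ by $h_0K_+$ and evaluate the H\"older continuous factors at $s=t$, with an error $O(\tau^{\alpha'})$ in $L^2(\Omega)$. This gives, at time $t$,
\begin{align*}
d_\tau z&=h_0\psi\,(K_+*d_\tau\theta)+h_0(U(M,z)-u_0)\,(K_+*d_\tau1_{(0,t_0)})+O(\tau^{\alpha'}),\\
d_\tau q&=h_0\pi\,(K_-*d_\tau\theta)+h_0P(M,z,q)\,(K_-*d_\tau1_{(0,t_0)})\\
&\qquad+h_0\int_{t_0}^T(d_\tau K_-)(t-s)\,p(s)\,ds+O(\tau^{\alpha'}).
\end{align*}
In the last integral the kernel is nonnegative, and its integral over $s>t_0$ equals $(K*1_{(t_0-\tau,t_0)})(t)$. Since $K_++K_-=K$, formula \eqref{eq:dsig} becomes
\[
d_\tau\sigma(t)=h_0\,(\pi(t),\psi(t))\,(K*\phi)(t)+O\big(\tau^{\alpha'}+(K*e)(t)\big).
\]
The continuous function $(\pi,\psi)$ has a positive minimum on $[0,t_0]$. By \eqref{eq:sign}, there is $C_1>0$ such that, for each choice of sign,
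\[
K*(\pm\phi-C_1e)\le C_1\tau^{\alpha'}\quad\mbox{a.e. on }\{\pm\phi>0\}=\{\pm\phi-C_1e>0\}.
\]
By Lemma~\ref{lem:riesz}(a), these inequalities hold on all of $\R$. Consequently
\[
|d_\tau(K*\theta)|\le C\big(\tau^{\alpha'}+K*e\big).
\]
On compact subsets of $(0,t_0)$ we have $K*e=O(\tau)$ as $\tau\to0$. So $K*\theta$ is locally $\alpha'$-H\"older continuous in $(0,t_0)$. By Lemma~\ref{lem:riesz}(b), $\theta$ has a continuous representative there. As $\theta$ takes only the values $0$ and $1$, it is a.e.\ constant.
\end{proof}

\subsection{Construction of the data}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. The quotient $\omega(r)/r$ is then nonincreasing. For $f\in C^1(\R)$ put
\[
\|f\|_{C^{1,\omega}}=\sup|f|+\sup|f'|+\sup_{r\ne s}\frac{|f'(r)-f'(s)|}{\omega(|r-s|)} .
\]

\begin{theorem}
\label{thm:non}
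Let $\dO$ be of class $C^\infty$, and let $\alpha\in(0,1)$, $T>0$ and $\eta>0$. Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\to0$. Then there are numbers $0<\lambda<\eta$ and $0<m<M<\eta$, and functions $u_0\in C^\infty(\overline\Omega)$ and $f\in C^\infty(\R)$ with
\[
0<u_0<\eta,\qquad \|f-1\|_{C^{1,\omega}}<\eta,
\]
such that (H1)--(H4) hold and \eqref{P} has no solution. Nonexistence persists under sufficiently small perturbations of $u_0$ in $L^\infty(\Omega)$, and of $f$ in $W^{1,\infty}(\R)$ within the class (H2).
\end{theorem}

\begin{proof}
We perturb a reference problem with $f\equiv1$ and a constant control $b$. Its state at $t=0$ will be constant on finitely many balls, and $f$ will be modified near the corresponding temperatures.

For a constant $b\ge0$ and $l\in L^\infty(\dO)$, define $\Lambda_bl\in H^1(\Omega)$ by $\cA_b(\Lambda_bl,v)=\int_{\dO}lv\,ds$ for all $v\in H^1(\Omega)$. The operator $\Lambda_b$ preserves positivity and $\Lambda_b1$ is smooth on $\overline\Omega$. Hence $\Lambda_b$ is bounded from $L^\infty(\dO)$ to $L^\infty(\Omega)$. For $w\in L^\infty(\Omega)$ and $0\le b'\in L^\infty(\dO)$,
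\begin{equation}
\label{eq:Lam}
(\Lambda_bl,w)=\int_{\dO}l\,R_bw\,ds,\qquad
R_{b'}w-R_bw=-\Lambda_b\big((b'-b)R_{b'}w\big).
\end{equation}

\emph{Step 1: the balls and the reference control.}
Choose $\zeta^0\in C^\infty(\overline\Omega)$, equal to $1$ near $\dO$, with $(\zeta^0,\Lambda_01)<0$ and $(\zeta^0,1)<0$. This is possible because $\Lambda_01>0$ in $\Omega$. We have $\zeta^0=R_0(\kappa\zeta^0-\Delta\zeta^0)$, and $R_0$ is bounded from $L^{N+1}(\Omega)$ to $C(\overline\Omega)$. By Vitali's covering theorem, we can approximate $\kappa\zeta^0-\Delta\zeta^0$ in $L^{N+1}(\Omega)$ by a function $a=\sum_{i=1}^na_i1_{A_i}$, where the $A_i\subset\Omega$ are disjoint closed balls. We do this so closely that
\begin{equation}
\label{eq:a}
R_0a>0\ \mbox{ on }\dO,\qquad (R_0a,\Lambda_01)<0,\qquad (R_0a,1)<0 .
\end{equation}
Let $A=\bigcup_{i=1}^nA_i$ and fix $x_0\in\Omega\setminus A$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on an open set $\Omega'\supset A\cup\{x_0\}$. Choose $\varrho\in C^\infty(\overline\Omega)$ with $\varrho=0$ and $\partial\varrho/\partial\nu=-1$ on $\dO$.

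For $f\equiv1$ and $\beta\equiv b$, the adjoint state and its memory term are
\[
p_b(t)=\sum_{j\ge0}(h^{*j}*1)(T-t)\,R_b^{j+1}1,\qquad q_b=1+h\star p_b .
\]
They depend neither on $\lambda$ nor on $u_0$. Put $q^*=q_b(0)$ and $p^*=p_b(0)=R_bq^*$. By the Schauder estimates \cite[Section~6.7]{GT}, $R_b$ is bounded on each H\"older space $C^{j,1/2}(\overline\Omega)$ and depends continuously on $b\ge0$ in the operator norm. By Lemma~\ref{lem:vol}, $p^*$ is smooth and, as $b\to0$, tends in $C^2(\overline\Omega)$ to the constant $c_*=\sum_j\kappa^{-j-1}(h^{*j}*1)(T)>0$. For small $b>0$ define
\begin{gather*}
v=\frac{\chi}{c_*}+(1-\chi)\frac{1+2b\varrho}{p^*},\qquad
w=\frac2{|\Omega|}\int_\Omega p^*dx-p^*,\\
\zeta=R_b(wa),\qquad \varphi_l=\Lambda_b(2bvl),\qquad\varphi=\varphi_1 .
\end{gather*}
Since $\partial p^*/\partial\nu=-bp^*$, we have $vp^*=1$ and $\partial v/\partial\nu+bv=0$ on $\dO$. As $b\to0$, $v\to1/c_*$ and $w\to c_*$ in $C^2(\overline\Omega)$, $\zeta\to c_*R_0a$ uniformly, and $\varphi/(2b)\to\Lambda_01/c_*$ in $L^2(\Omega)$. By \eqref{eq:a}, we can fix $b\in(0,\eta)$ such that $v>0$, $w>0$ and $0<2b(v-\Delta v/\kappa)<\eta$ on $\overline\Omega$, and
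\begin{equation}
\label{eq:zeta}
\zeta>0\ \mbox{ on }\dO,\qquad(\zeta,\varphi)<0,\qquad(\zeta,1)<0 .
\end{equation}
From now on we write $R=R_b$ and $\Lambda=\Lambda_b$.

\emph{Step 2: a functional with two wells.}
Let $\cL=\{l\in L^\infty(\dO):|l|\le1\}$, which is compact for the weak-$*$ topology. By interior regularity, the functions $\varphi_l$, $l\in\cL$, are equicontinuous on compact subsets of $\Omega$, and $l\mapsto\varphi_l$ is continuous for locally uniform convergence. The strong maximum principle, applied to $\varphi_{1-l}$ and $\varphi_{1+l}$, gives $|\varphi_l|<\varphi$ in $\Omega$ unless $l\equiv1$ or $l\equiv-1$.

Let $c_0=\min_A\varphi>0$. For $1\le i\le n$ choose $F_i\in C_c^\infty(\R)$ with
\[
F_i(r)=-a_i|r|\quad\mbox{for }c_0/4\le|r|\le2\|\varphi\|_\infty .
\]
The sets $\cN_\pm=\{l\in\cL:\pm\varphi_l>c_0/2\mbox{ on }A\}$ are open neighbourhoods of $\pm1$. On the compact set $\cL_0=\cL\setminus(\cN_+\cup\cN_-)$, which contains $0$, we have $|\varphi_l(x_0)|\le\varphi(x_0)-5d$ for some $d>0$. Let $A_0\subset\Omega'\setminus A$ be a closed ball centred at $x_0$ on which every $\varphi_l$, $l\in\cL$, has oscillation at most $d$. Choose $0\le F_0\in C_c^\infty(\R)$ that equals a large constant for $|r|\le\varphi(x_0)-4d$ and vanishes for $|r|\ge\varphi(x_0)-3d$. For $l\in\cL$ and $\xi\in L^\infty(\Omega)$ define
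\[
\Phi(l,\xi)=\sum_{i=0}^n\int_{A_i}w\,F_i(R\xi-\varphi_l)\,dx .
\]
The sets $\cV_\pm=\{l\in\cN_\pm:\pm\varphi_l>\varphi(x_0)-2d\mbox{ on }A_0\}$ are again open neighbourhoods of $\pm1$. If $l\in\cV_\pm$ and $\|R\xi\|_\infty<\min(d,c_0/4)$, then the choice of the $F_i$ and \eqref{eq:Lam} give
\begin{equation}
\label{eq:Phi}
\sum_{i=0}^n1_{A_i}F_i'(R\xi-\varphi_l)=\pm a,\qquad
\Phi(l,\xi)=\pm(\zeta,\xi)\mp\int_{\dO}2bv\zeta l\,ds .
\end{equation}

On $\cN_\pm$ we have $\Phi(l,0)\ge\mp\int_{\dO}2bv\zeta l\,ds$, because $F_0\ge0$. By \eqref{eq:zeta}, this exceeds $\Phi(1,0)=\Phi(-1,0)$ unless $l\equiv\pm1$. On $\cL_0$ we have $\Phi(l,0)>\Phi(1,0)$ once the constant in $F_0$ is large enough. Now $\Phi$ is continuous in $l$, and Lipschitz in $\xi$ uniformly in $l$. By compactness there are $r_0,d_0>0$ such that, for $\|\xi\|_\infty\le r_0$, \eqref{eq:Phi} holds on $\cV_\pm$ and
\begin{equation}
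\label{eq:gap}
\Phi(l,\xi)\ge\Phi(1,\xi)+d_0\quad\mbox{for all }l\in\cL\setminus(\cV_+\cup\cV_-).
\end{equation}

\emph{Step 3: the reference state.}
Choose $\chi_0,\dots,\chi_n\in C_c^\infty(\Omega')$ with disjoint supports, values in $[0,1]$, and $\{\chi_i=1\}=A_i$. We take $\chi_i$ radial about the centre of $A_i$, and strictly decreasing in the radius where $0<\chi_i<1$. For distinct small numbers $\vartheta_i>0$ put
\[
u^*=2bv+\sum_{i=0}^n\vartheta_i\chi_i,\qquad s_i=2b/c_*+\vartheta_i .
\]
Avoiding countably many values of $\vartheta_i$, we arrange that each set $\{2bv=s_i\}$ is null. Then $\{u^*=s_i\}$ is the union of $A_i$ and a null set. The $\vartheta_i$ are taken so small that $0<u^*-\Delta u^*/\kappa<\eta$ on $\overline\Omega$. Set
\[
g_0=\lambda/|\Omega|^2,\qquad D=(\Delta u^*+g_0)/\kappa,\qquad u_0^*=u^*-D .
\]
Nothing chosen before depends on $\lambda$, and $(\zeta,1)\ne0$. We can therefore fix $\lambda\in(0,\eta)$ such that $0<u_0^*<\eta$ on $\overline\Omega$ and $(\zeta,D)\ne0$. By construction,
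\begin{equation}
\label{eq:ustar}
u^*=R(g_0+\kappa u_0^*),\qquad u^*=2bv\ \mbox{ and }\ u^*p^*=2b\ \mbox{ on }\dO .
\end{equation}
The state for $f\equiv1$, $\beta\equiv b$ and the datum $u_0^*$ satisfies $u_b-u^*=R\,h*(u_b-u^*+D)$. Hence
\begin{equation}
\label{eq:ub}
u_b(t)=u^*+\sum_{j\ge1}(h^{*j}*1)(t)\,R^jD .
\end{equation}

We claim that each set $\{u_b=s_i\}$ is null in $Q_T$. The function $h^{*j}*1$ is a power series in $t^\alpha$ beginning with $t^{j\alpha}$. Its coefficients are dominated by those obtained when all coefficients of $h$ are replaced by their absolute values. Estimate \eqref{eq:lap} applies to that kernel as well. So, for each $x$, $u_b(x,t)$ is an entire function of $t^\alpha$, whose expansion begins with $u^*(x)+(h_0/\alpha)RD(x)\,t^\alpha$. If it equals $s_i$ for a set of times of positive measure, then $u^*(x)=s_i$ and $RD(x)=0$. The function $(\kappa-\Delta)RD$ vanishes a.e.\ on $\{RD=0\}$, whereas it equals $D=g_0/\kappa>0$ on $A_i$. Thus such points $x$ form a null set, and the claim follows from Fubini's theorem.

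\emph{Step 4: the perturbed problem.}
For small $\eps>0$ let $\delta=(\eps\,\omega(\eps))^{1/2}$. As $\eps\to0$, we have $\delta\to0$, $\eps=o(\delta)$ and $\delta=o(\omega(\eps))$. With $r_1=r_0/(2\|D\|_\infty)$, define
\begin{gather*}
m=b-\eps,\qquad M=b+\eps,\qquad u_0^\eps=u_0^*-\eps r_1D/\kappa,\\
f_\eps(s)=1-\delta\eps\sum_{i=0}^nF_i\Big(\frac{s-s_i}{\eps}\Big).
\end{gather*}
Since $\min(1,r/\eps)\le\omega(r)/\omega(\eps)$, we have $\|f_\eps-1\|_{C^{1,\omega}}\le C\delta+C\delta/\omega(\eps)\to0$. These data therefore satisfy the required bounds for small $\eps$. To prove the stability statement at the same time, we consider any $u_0$, and any $f$ satisfying (H2), with
\[
\|u_0-u_0^\eps\|_\infty\le\eps^2,\qquad\|f-f_\eps\|_{W^{1,\infty}}\le\eps^2 .
\]
Then $L_1=O(\delta)$, so (H1)--(H4) hold and $X$, $Y$ stay bounded as $\eps\to0$. Also $|g-g_0|\le C\delta\eps$. In the rest of the proof, $O$ and $o$ refer to $\eps\to0$ and are uniform in $f$, $u_0$, the control, $t$ and $l$. None of these estimates involves $c_4$.

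Let $\beta\in\cU$. By \eqref{eq:Lam}, the norm of $R_{\beta(t)}-R$ on $L^\infty(\Omega)$ is $O(\eps)$. Subtracting the equations \eqref{eq:fix} for $u$ and $u_b$ gives $\|u-u_b\|_\infty\le C\eps+C\,h*\|u-u_b\|_\infty$. So $|u-u_b|\le C\eps$ in $Q_T$. By \eqref{eq:gstar},
\[
|g'(u)^*p|\le C\delta1_{Z}+C\eps^2,\qquad Z=\{(x,t):\min_i|u_b(x,t)-s_i|\le C\eps\},
\]
and $|Z|\to0$ by Step~3. Let $Z_t$ be the section of $Z$ at time $t$. Subtracting the equations for $p$ and $p_b$, and using \eqref{eq:R2}, we get
\[
\|p-p_b\|_\infty\le C\eps+C\delta|Z_t|^{1/(N+1)}+C\,h\star\|p-p_b\|_\infty .
\]
By Lemma~\ref{lem:vol}, $\|p-p_b\|_\infty$ is $o(\delta)$ in $L^r(0,T)$ for every finite $r$. For $r>1/\alpha$ the kernel $h$ belongs to the dual space. Hence $\sup_t\|q(t)-q_b(t)\|_\infty=o(\delta)$.

Define $t_0$ by $H(t_0)=2r_1\eps$. Then $t_0^\alpha=O(\eps)$, and $t_0<T$ for small $\eps$. On $[0,t_0]$ we have $q_b-q^*=O(\eps)$ by Lemma~\ref{lem:vol}, and $u-u_0=D+O(\eps)$ by \eqref{eq:ub}. In view of \eqref{eq:zq}, the following hold in $L^\infty(\Omega)$ for $0\le t\le t_0$:
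\begin{equation}
\label{eq:mem}
q(t)=q^*+o(\delta),\qquad z(t)=\kappa u_0^*+\eps\xi(t),\qquad
\xi(t)=\Big(\frac{H(t)}\eps-r_1\Big)D+O(\eps).
\end{equation}
In particular, $\|\xi(t)\|_\infty\le r_0$ for small $\eps$.

\emph{Step 5: expansion of the Hamiltonian.}
Fix $t\in[0,t_0]$ and $l\in\cL$. Write $z,q,\xi$ for the values at $t$, and put $U=U(b+\eps l,z)$ and $P=P(b+\eps l,z,q)$. Both $U$ and $P$ are uniformly bounded. By \eqref{eq:Lam} and \eqref{eq:ustar},
\[
U-u^*=\eps R\xi-\eps\Lambda(lU)+R(g(U)-g_0).
\]
So $U-u^*=O(\eps)$, and substituting this back gives, in $L^\infty(\Omega)$,
\begin{equation}
\label{eq:Uexp}
U-u^*=\eps(R\xi-\varphi_l)+R(g(U)-g_0)+O(\eps^2)=\eps(R\xi-\varphi_l)+O(\delta\eps).
\end{equation}
On $A_i$ we thus have $(U-s_i)/\eps=R\xi-\varphi_l+O(\delta)$. Outside $A_i$, this quotient lies in the support of $F_i$ only where $|u^*-s_i|\le C\eps$, and the measure of that part of $\Omega\setminus A_i$ tends to $0$. Hence, in $L^{N+1}(\Omega)$,
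\begin{equation}
\label{eq:fexp}
\begin{aligned}
f(U)-1&=-\delta\eps\sum_i1_{A_i}F_i(R\xi-\varphi_l)+o(\delta\eps),\\
f'(U)&=-\delta\sum_i1_{A_i}F_i'(R\xi-\varphi_l)+o(\delta).
\end{aligned}
\end{equation}
Linearizing $g$ with respect to $f(U)-1$ and recalling the definition of $w$, we find
\[
(p^*,g(U)-g_0)=-g_0(w,f(U)-1)+O(\delta^2\eps^2)=g_0\delta\eps\,\Phi(l,\xi)+o(\delta\eps).
\]
Moreover, $(q-q^*,U-u^*)=o(\delta\eps)$ and $Rq^*=p^*$. By \eqref{eq:Lam} and \eqref{eq:ustar}, $(q^*,\varphi_l)=2b\int_{\dO}l\,ds$. So the term $-\eps(q^*,\varphi_l)$ cancels the term of $\|b+\eps l\|_\partial^2$ that is linear in $l$. The first equality in \eqref{eq:Uexp} now yields
\begin{equation}
\label{eq:Hexp}
\cH(b+\eps l,z,q)=\|b\|_\partial^2+(q,u^*)+\eps(p^*,\xi)+g_0\delta\eps\big(\Phi(l,\xi)+o(1)\big).
\end{equation}
The first three terms on the right do not depend on $l$.

Next, by \eqref{eq:Lam} and \eqref{eq:mem}, $P-p^*=R(g'(U)^*P)+o(\delta)$ in $L^\infty(\Omega)$. In particular $P-p^*=O(\delta)$, and \eqref{eq:gstar} gives $g'(U)^*P=-g_0wf'(U)+O(\delta^2)$. By \eqref{eq:fexp}, \eqref{eq:Phi} and \eqref{eq:R2},
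\begin{equation}
\label{eq:Pexp}
P=p^*\pm g_0\delta\zeta+o(\delta)\quad\mbox{in }L^\infty(\Omega),\qquad\mbox{if }l\in\cV_\pm .
\end{equation}

\emph{Step 6: the contradiction.}
Let $\eps$ be small and suppose that $\beta$ is optimal. Write $\beta(t)=b+\eps l(t)$. By \eqref{eq:pmp}, \eqref{eq:Hexp} and \eqref{eq:gap}, $l(t)\in\cV_+\cup\cV_-$ for a.e.\ $t\in(0,t_0)$. If $l(t)\in\cV_\pm$, then \eqref{eq:Uexp}, \eqref{eq:Pexp} and \eqref{eq:ustar} give
\[
\tfrac12u(t)p(t)=b\pm g_0\delta\,bv\zeta+o(\delta)\quad\mbox{in }L^\infty(\dO).
\]
The function $v\zeta$ has a positive minimum on $\dO$, and $\eps=o(\delta)$. So \eqref{eq:proj} shows that $\beta(t)\equiv M$ when $l(t)\in\cV_+$, and $\beta(t)\equiv m$ when $l(t)\in\cV_-$.

Now use the expansions with $l\equiv-1$ and $l\equiv1$. On $[0,t_0]$, the functions in \eqref{eq:sig} satisfy
\[
\psi=2\eps\varphi+o(\eps),\qquad\pi=-2g_0\delta\zeta+o(\delta),\qquad
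\sigma(t)=-2g_0\delta\eps\big((\zeta,\xi(t))+o(1)\big).
\]
By \eqref{eq:zeta},
\[
(\pi,\psi)=-4g_0\delta\eps\big((\zeta,\varphi)+o(1)\big)>0 .
\]
Proposition~\ref{prop:noswitch}, applied for this fixed $\eps$, shows that $\beta$ is constant on $(0,t_0)$. By \eqref{eq:pmp} and continuity, either $\sigma\le0$ on $[0,t_0]$ or $\sigma\ge0$ on $[0,t_0]$. But \eqref{eq:mem} gives $\xi(0)=-r_1D+O(\eps)$ and $\xi(t_0)=r_1D+O(\eps)$. Since $(\zeta,D)\ne0$, we have $\sigma(0)\sigma(t_0)<0$. This contradiction completes the proof.
\end{proof}

The data of Theorem~\ref{thm:non} satisfy all the hypotheses of the existence theorem in \cite{ST19}. Combined with Section~\ref{sec:4}, they also determine which bound on $f$ a uniform existence theorem needs.

\begin{corollary}
\label{cor:sharp}
Let $\dO$ be of class $C^\infty$, let $T>0$, and let $\omega$ be a modulus. Consider data satisfying (H1)--(H3), with arbitrary $0<m<M$. The following statements are equivalent.
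\begin{itemize}
\item[(a)] $\sup_{r>0}\omega(r)/r<\infty$.
\item[(b)] For every $C_*>1$ there is $\alpha_0<1$ such that (H4) holds and \eqref{P} has a solution whenever $\alpha_0<\alpha<1$, $f\ge1/C_*$, and $\lambda$, $\|u_0\|_\infty$, $\|f\|_{C^{1,\omega}}$ are at most $C_*$.
\item[(c)] For every $\alpha\in(0,1)$ there is $\eta>0$ such that (H4) holds and \eqref{P} has a solution whenever $\lambda$, $\|u_0\|_\infty$, $\|f-1\|_{C^{1,\omega}}$ are at most $\eta$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (a), the norm $\|f\|_{C^{1,\omega}}$ controls $c_2$, $c_3$ and $c_4$. So (b) follows from Corollary~\ref{cor:ex}. For (c), fix $\alpha$ and let $\eta\to0$. Then $L_0,L_1,L_2\to0$, while $\Theta$ and $Y$ stay bounded and $X\le\eta+L_0Y\to0$. Thus (H4) and \eqref{crit} hold for small $\eta$, and Theorem~\ref{thm:ex} applies. If (a) fails, then $\omega(r)/r\to\infty$ as $r\to0$, and Theorem~\ref{thm:non} contradicts both (b) and (c).
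\end{proof}

% ---------------------------------------------

\section{Conclusion}
\label{sec:7}

For the nonlocal thermistor problem with an ABC time derivative, optimal controls can fail to exist at every order $\alpha<1$, even for small smooth data. They do exist for $\alpha$ near $1$ when $f$ satisfies (H1)--(H2) and $u_0\in L^{\max(2,N)}(\Omega)$. No weaker modulus of continuity for $f'$ gives a threshold in $\alpha$ that is uniform on bounded sets of data.

The data of our counterexample depend on $\alpha$. We do not know whether existence can fail along a sequence $\alpha\to1$ for one fixed set of data with a merely Lipschitz conductivity. Nor do we know whether Corollary~\ref{cor:ex} holds for all $u_0\in L^2(\Omega)$ when $N\ge3$. Uniqueness of the optimal control is not addressed here.

% ---------------------------------------------

\begin{thebibliography}{99}

\bibitem{AGW}
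H. Antil, C. G. Gal and M. Warma,
A unified framework for optimal control of fractional in time subdiffusive semilinear PDEs,
arXiv:2110.03065.

\bibitem{AB}
A. Atangana and D. Baleanu,
New fractional derivatives with nonlocal and non-singular kernel: theory and application to heat transfer model,
Thermal Science 20 (2016), 763--769.

\bibitem{BCT}
A. Burchard, R. Choksi and I. Topaloglu,
Nonlocal shape optimization via interactions of attractive and repulsive potentials,
Indiana Univ. Math. J. 67 (2018), 375--395.

\bibitem{CM}
E. Casas and M. Mateos,
Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method,
arXiv:2505.24237.

\bibitem{CDZ}
J.-M. Coron, L. Deng and X. Zhang,
A Palais--Smale type condition for optimal control problems,
arXiv:2610.13070.

\bibitem{DGGS}
K. Diethelm, R. Garrappa, A. Giusti and M. Stynes,
Why fractional derivatives with nonsingular kernels should not be used,
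Fract. Calc. Appl. Anal. 23 (2020), 610--634.

\bibitem{DMA}
J.-D. Djida, G. Mophou and I. Area,
Optimal control of diffusion equation with fractional time derivative with nonlocal and nonsingular Mittag-Leffler kernel,
J. Optim. Theory Appl. 182 (2019), 540--557.

\bibitem{GT}
D. Gilbarg and N. S. Trudinger,
Elliptic Partial Differential Equations of Second Order, 2nd ed.,
Springer, Berlin, 1983.

\bibitem{Goh}
B. S. Goh,
Necessary conditions for singular extremals involving multiple control variables,
SIAM J. Control 4 (1966), 716--731.

\bibitem{Lacey}
A. A. Lacey,
Thermal runaway in a non-local problem modelling Ohmic heating. I,
European J. Appl. Math. 6 (1995), 127--144.

\bibitem{Lan}
N. S. Landkof,
Foundations of Modern Potential Theory,
Springer, Berlin, 1972.

\bibitem{LY}
P. Lin and J. Yong,
Controlled singular Volterra integral equations and Pontryagin maximum principle,
SIAM J. Control Optim. 58 (2020), 136--164.

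\bibitem{Lou}
H. Lou,
Existence of optimal controls for semilinear elliptic equations without Cesari-type conditions,
ANZIAM J. 45 (2003), 115--131.

\bibitem{Ouh}
E. M. Ouhabaz,
Analysis of Heat Equations on Domains,
Princeton University Press, Princeton, 2005.

\bibitem{RS}
T. Roub\'{\i}\v{c}ek and W. H. Schmidt,
Existence in optimal control problems of certain Fredholm integral equations,
Control Cybernet. 30 (2001), no.~3.

\bibitem{Sch}
W. R. Schneider,
Completely monotone generalized Mittag-Leffler functions,
Exposition. Math. 14 (1996), 3--16.

\bibitem{STT}
M. R. Sidi Ammi, M. Tahiri and D. F. M. Torres,
Necessary optimality conditions of a reaction-diffusion SIR model with ABC fractional derivatives,
arXiv:2106.15055.

\bibitem{ST12}
M. R. Sidi Ammi and D. F. M. Torres,
Optimal control of nonlocal thermistor equations,
Internat. J. Control 85 (2012), 1789--1801; arXiv:1206.2873.

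\bibitem{ST19}
M. R. Sidi Ammi and D. F. M. Torres,
Optimal control of a nonlocal thermistor problem with ABC fractional time derivatives,
Comput. Math. Appl. 78 (2019), 1507--1516; arXiv:1903.07961.

\bibitem{ZSE}
A. Zinihi, M. R. Sidi Ammi and M. Ehrhardt,
Optimal control of a diffusive epidemiological model involving the Caputo--Fabrizio fractional time-derivative,
arXiv:2403.00364.

\end{thebibliography}

\end{document}
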